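# Minimax rates for location parameters of several exponential distributions under an arbitrary order restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the location parameters of $k$ exponential populations that respect an arbitrary partial order. Suppose first that the Linex parameter satisfies $|p|\le n_i/2$, that the ratios $\sigma_i/n_i$ of scale to sample size are within a fixed factor of one another, and that the locations lie in an interval of length $V\ge\min_i\sigma_i/n_i$. We show that the minimax total Linex risk is, up to constants, a weighted Greene–Kleitman number of the order, and that the restricted MLE attains it. The constants depend neither on $k$ nor on the order. For $n_i\ge2$ we give an explicit estimator which has the same optimality, needs no knowledge of the scales, and is in no component worse than the best affine equivariant estimator. Next we allow arbitrary sample sizes and scales, and gamma or Weibull errors of shape $\alpha<2$, with a precision-weighted $\ell_q$ loss and $V\ge\max_i\sigma_in_i^{-1/\alpha}$. For each $q>1$ we determine the minimax risk up to constants on every partial order, and the exponential restricted MLE again attains it. For $q=1$ this estimator is within a factor $O(\log k)$ of minimax, and that factor is sharp for exponential errors. The exponential results extend to Type-II censoring, progressive Type-II censoring and record values.

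## 1. Introduction

The location parameter of an exponential lifetime is the period during which no failure can occur. When several populations are tested, some of these periods can often be ranked in advance. Typical situations are the following.

(i) Successive grades of one product give a simple order.

(ii) Several reinforced designs compared with a standard design give a tree order.

(iii) A component tested at several temperatures and voltages gives a product order, and an irregular partial order if some combinations are omitted.

Pal and Kushary (1992) improved the standard estimators of two ordered exponential locations. Misra and Singh (1994) treated known unequal scales, and Vijayasree, Misra and Singh (1995) treated $k$ populations. Garg and Misra (2021) gave a unified theory for two populations. Bajpai, Patra and Kayal (2025) considered $k$ simply ordered locations under Linex loss. They derived improvements of the best equivariant estimators and, separately, of the restricted maximum likelihood estimator (MLE), and assessed them by simulation for $k=2$. These results show that an ordering helps, but not how much it can help. An unbounded cone typically leaves the minimax risk unchanged (Marchand and Strawderman, 2012), so this question has to be posed locally or for a bounded range.

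Rates are known for regular designs. Korostelev, Simar and Tsybakov (1995) studied minimax estimation of monotone boundaries. Jirak, Meister and Reiß (2014) and Reiß and Selk (2017) studied smooth boundaries and functionals of boundaries under one-sided errors. For normal errors on lattices, see Han, Wang, Chatterjee and Samworth (2019) and Deng and Zhang (2020); the latter also give upper bounds on general graphs. We know of no matching bounds for exponential or other one-sided errors on a general partial order.

Let $\preceq$ be a partial order on $P=\{1,\dots,k\}$. A *chain* is a set of pairwise comparable indices and an *antichain* is a set of pairwise incomparable ones. A vector $\mu$ is *isotonic* if $i\preceq j$ implies $\mu_i\le\mu_j$. Let $\Theta(V)$ be the set of isotonic vectors in $[0,V]^k$. We observe

$$X_{ij}=\mu_i+\sigma_i\varepsilon_{ij},\qquad j=1,\dots,n_i,\quad i\in P,\tag{1.1}$$

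where $\mu$ is isotonic and the $\varepsilon_{ij}$ are i.i.d. They are standard exponential except in Section 3. Put

$$X_i=\min_jX_{ij},\qquad T_i=\sum_j(X_{ij}-X_i),\qquad Z_i=\min_{j\succeq i}X_j .$$

The exponential likelihood increases in each $\mu_i$ up to $X_i$ and then vanishes. Hence $Z$ is the restricted MLE, whether or not the scales are known. The Linex loss for $\mu_i$ is

$$\ell\Big(p\,\frac{\delta_i-\mu_i}{\sigma_i}\Big),\qquad \ell(x)=e^x-x-1,\quad p\ne0.\tag{1.2}$$

Our results are as follows.

(i) For $|p|\le n_i/2$, comparable ratios $\sigma_i/n_i$ and $V\ge\min_i\sigma_i/n_i$, we find the minimax total Linex risk on every partial order, up to explicit constants. The estimator $Z$ attains it, both globally and locally (Theorem 2.1).

(ii) For $|p|\le n_i/2$, $n_i\ge2$ and arbitrary unknown scales, we construct an estimator whose risk in each component is at most that of the best affine equivariant estimator (BAEE), and at most an absolute constant times that of $Z$ (Theorem 2.2).

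(iii) For a class of one-sided errors of index $\alpha$, arbitrary $n_i$ and $\sigma_i$, and $V\ge\max_i\sigma_in_i^{-1/\alpha}$, we find the minimax precision-weighted $\ell_q$ risk up to constants, on every partial order and for every $q>1$. Again $Z$ attains it (Theorem 3.1). For $q=1$ it loses at most a factor of order $\log k$, and this loss does occur (Theorem 3.3).

Section 2 deals with Linex loss and Section 3 with power losses. Section 4 covers life testing schemes, and Section 5 concludes. In every minimax risk the competing estimators may use the true scales, the error law and the parameter set. The estimator $Z$ uses only the data and the order.

## 2. Estimation of ordered location parameters under Linex loss

Put $h_i=\sigma_i/n_i$ and $a_i=p/n_i$, and assume throughout this section that $|a_i|\le1/2$. Then $(X_i-\mu_i)/h_i$ is standard exponential. For arbitrary weights $w_i\ge0$, write

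$$R_i(\mu,\delta)=E\,\ell\Big(a_i\frac{\delta_i-\mu_i}{h_i}\Big),\qquad R(\mu,\delta)=\sum_iw_iR_i(\mu,\delta).$$

For $W\subset P$ define

$$D_m(W)=\max\Big\{\sum_{i\in Q}w_ia_i^2:\ Q\subset W\text{ is a union of }m\text{ antichains}\Big\},\qquad D_m=D_m(P).$$

When $w_ia_i^2=1$ for all $i$, this is the number studied by Greene and Kleitman (1976).

### 2.1 The minimax risk

In this subsection we assume that, for some $h>0$ and $\kappa\ge1$,

$$h\le h_i\le\kappa h\quad\text{for all }i.\tag{2.1}$$

For an isotonic integer vector $l$, put $W_t=\{i:l_i=t\}$ and define the *cell*

$$\Theta_l=\{\mu\text{ isotonic}:\ l_ih\le\mu_i\le(l_i+1)h\text{ for all }i\}.$$

We first bound the risk of $Z$ at $\mu\in\Theta_l$. Let $\rho_i=R_i(\mu,Z)/a_i^2$ and fix a chain $\mathcal C\subset W_t$. For real $y$ and $i\in\mathcal C$, put

$$x_i=\frac{(y-\mu_i)_+}{h_i},\qquad \Pi_i=\exp\Big(-\sum_{j\in\mathcal C,\ j\succeq i}x_j\Big).$$

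Then $P(Z_i>y)\le\Pi_i$. Since $Z_i\ge\mu_i$ and $(e^{ax}-1)/a$ increases with $a$,

$$h_i\rho_i=\int_{th}^\infty\frac{e^{a_ix_i}-1}{a_i}P(Z_i>y)\,dy\le\int_{th}^\infty\frac{2}{1+e^{x_i/2}}\,(e^{x_i}-1)\Pi_i\,dy .$$

Along the chain the following sum telescopes:

$$\sum_{i\in\mathcal C}(e^{x_i}-1)\Pi_i=1-\exp\Big(-\sum_{j\in\mathcal C}x_j\Big)\le1 .$$

Also $x_i\ge(y-(t+1)h)_+/(\kappa h)$. Hence, however long the chain is,

$$\sum_{i\in\mathcal C}\rho_i\le1+\frac1h\int_0^\infty\frac{2\,dz}{1+e^{z/(2\kappa h)}}=1+4\kappa\ln2\le4\kappa.\tag{2.2}$$

We pass from chains to antichains by a standard argument for the chain polytope (see Stanley, 1986). For $i\in W_t$, let $\tau_i$ be the largest sum of $\rho$ over a chain in $W_t$ with top element $i$. By (2.2), the intervals $(\tau_i-\rho_i,\tau_i]$ lie in $(0,4\kappa]$. Comparable indices have disjoint intervals, so the indices whose intervals contain a given point form an antichain. Integrating over that point gives

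$$\sum_{i\in W_t}w_ia_i^2\rho_i\le4\kappa D_1(W_t).\tag{2.3}$$

For the lower bound we perturb antichains, as Han et al. (2019) do for normal errors. Let $A_t\subset W_t$ attain $D_1(W_t)$. For $i\in A_t$, let $\mu_i$ equal $th$ or $(t+1)h$ according to independent fair coins. For $j\in W_t\setminus A_t$, put $\mu_j=(t+1)h$ if $j$ lies above a member of $A_t$, and $\mu_j=th$ otherwise. Every outcome belongs to $\Theta_l$.

Fix $i\in A_t$, condition on the other coins, and let $\epsilon=h/h_i\in[1/\kappa,1]$. The minimum of the two possible sample densities has integral $e^{-\epsilon}$. Any estimate is at distance at least $h/2$ from one of the two values of $\mu_i$. Since $\ell(x)\ge x^2/2-|x|^3/6$, the average of $R_i$ is at least

$$\frac12e^{-\epsilon}\cdot\frac{11}{24}\Big(\frac{a_i\epsilon}{2}\Big)^2\ge\frac{a_i^2}{48\kappa^2}.\tag{2.4}$$

This leads to the following theorem.

**Theorem 2.1.** *Let $|p|\le n_i/2$ for all $i$, and let (2.1) hold. The following statements are true for every partial order and all weights $w_i\ge0$.*

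*(i) For every cell,*

$$\frac1{48\kappa^2}\sum_tD_1(W_t)\le\inf_\delta\sup_{\Theta_l}R(\mu,\delta)\le\sup_{\Theta_l}R(\mu,Z)\le4\kappa\sum_tD_1(W_t).$$

*(ii) For $V\ge h$ and $m=\lfloor V/h\rfloor$,*

$$\frac{D_m}{48\kappa^2}\le\inf_\delta\sup_{\Theta(V)}R(\mu,\delta)\le\sup_{\Theta(V)}R(\mu,Z)\le8\kappa D_m .$$

**Proof.** Part (i) follows from (2.3) and (2.4).

A point of $\Theta(V)$ lies in the cell with $l_i=\lfloor\mu_i/h\rfloor\in\{0,\dots,m\}$. For this cell, $\sum_tD_1(W_t)\le D_{m+1}\le2D_m$, which gives the upper bound in (ii).

Conversely, let $Q$ attain $D_m$. Let $e_i\le m$ be the largest size of a chain in $\{j\in Q:j\preceq i\}$, and put $l_i=(e_i-1)_+$. Then $\Theta_l\subset\Theta(V)$ and each $Q\cap W_t$ is an antichain. So $\sum_tD_1(W_t)\ge D_m$, and (i) gives the lower bound. ∎

### 2.2 Improving upon the best affine equivariant estimator

Now let the scales be unknown and arbitrary, and let $n_i\ge2$. The BAEE of $\mu_i$ is (Bajpai, Patra and Kayal, 2025)

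$$\delta_i^0=X_i-S_i,\qquad S_i=\frac{(1-a_i)^{-1/n_i}-1}{p}\,T_i>0.\tag{2.5}$$

When the locations are far apart, $Z_i$ behaves like $X_i$ and is worse than $\delta_i^0$. To remove this defect, put $Y_i=\min_{j\succ i}X_j$, with $\min\emptyset=\infty$. Take $\eta=1/500$ and define

$$\delta_i^*=\begin{cases}Z_i,&Y_i-X_i\le\eta S_i,\\ X_i-2S_i,&\eta S_i<Y_i-X_i\le5\eta S_i,\\ X_i-S_i,&Y_i-X_i>5\eta S_i.\end{cases}\tag{2.6}$$

The doubled correction in the second range compensates for the missing correction in the first. We have not optimized $\eta$, and $\delta^*$ need not be isotonic.

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. If $n_i\ge2$ and $|p|\le n_i/2$, then for every partial order, every isotonic $\mu$ and all scales,*

$$R_i(\mu,\delta^*)\le R_i(\mu,\delta^0)\qquad\text{and}\qquad R_i(\mu,\delta^*)\le C\,R_i(\mu,Z).$$

*The first inequality is strict unless $i$ is maximal.*

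**Proof.** Drop the index $i$, take $\mu_i$ as origin and $h_i$ as unit, and write $L(x)=\ell(ax)$ and $a_-=\max(-a,0)$. Put

$$b=(1-a)^{-1/n},\qquad c=(b-1)/a .$$

Then $X$ is standard exponential, $S/c$ is gamma with shape $n-1$, and $X,S,Y$ are independent. We condition on $Y=y$. The order restriction gives $y\ge0$.

*Step 1: preliminary bounds.* By convexity $c$ increases with $a$. Thus $nc\le1$ for $a<0$, and $nc\le4(\sqrt2-1)<5/3$ in all cases. For $t=2a_-+5\eta$ it follows that

$$E(S^3e^{tS})=\frac{c^3(n-1)n(n+1)}{(1-tc)^{n+2}}\le\frac{(nc)^3}{(1-tnc/2)^4}\le17.\tag{2.7}$$

Also $Ee^{a(X-S)}=b$. The risk of the BAEE is therefore

$$R_0=n(b-1)-a\ge-\ln(1-a)-a\ge a^2/3,$$

and for finite $y$,

$$EL(y+X-S)=L(y)+R_0+(b-1)(e^{ay}-1)\ge L(y)+R_0.\tag{2.8}$$

*Step 2: comparison with the BAEE.* If $i$ is maximal, then $\delta^*=\delta^0$. Otherwise $y<\infty$. Let $\Delta(y)$ be the conditional risk of $\delta^*$ minus $R_0$. On $\{X\ge y\}$ we have $\delta^*=y$, and we use (2.8) with the lack of memory of $X$. On $\{X<y\}$ we substitute $z=y-X$ and write $\delta^*=X-\psi(z)$. This gives

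$$e^y\Delta(y)\le-R_0+EI,\qquad I=\int_0^ye^z\{L(y-z-\psi(z))-L(y-z-S)\}\,dz.\tag{2.9}$$

The integrand vanishes for $z>5\eta S$. On the other two ranges we use

$$L(x)-L(x-S)=(e^{ax}-1)(1-e^{-aS})-L(-S),$$

$$L(x-2S)-L(x-S)=-(e^{ax}-1)e^{-aS}(1-e^{-aS})+L(-2S)-L(-S).$$

Put $\beta=a(1-e^{-aS})\ge0$ and $\omega(z)=e^z(e^{a(y-z)_+}-1)/a\ge0$. Then

$$I\le\beta\int_0^{\eta S}\omega-\beta e^{-aS}\int_{\eta S}^{5\eta S}\omega+(e^{5\eta S}-1)\{L(-2S)-L(-S)\}.$$

For $z<y$ we have $\omega'=(1-a)\omega-e^z\ge-e^z$, and $\omega=0$ beyond $y$. Hence

$$\omega(0)-(e^z-1)\le\omega(z)\le e^z\omega(0).$$

It follows that $I\le\omega(0)I_1+I_2$, where

$$I_1=\eta\beta S(e^{\eta S}-4e^{-aS}),\qquad I_2=\beta e^{-aS}\ell(5\eta S)+(e^{5\eta S}-1)\{L(-2S)-L(-S)\}.$$

Let $J(t)=E(S^2e^{-tS})$, which is proportional to $(1+tc)^{-n-1}$. Since $\beta=a^2S\int_0^1e^{-auS}du$,

$$EI_1=\eta a^2\int_0^1\{J(au-\eta)-4J(au+a)\}\,du .$$

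If $a\le-\eta$, the integrand is negative because $J$ decreases. If $a>-\eta$, then $1+(au-\eta)c\ge0.99$ and $(n+1)c\le5/2$, so

$$\frac{J(au-\eta)}{J(au+a)}\le\exp\Big(\frac{(n+1)c(a+\eta)}{0.99}\Big)\le e^{1.27}<4 .$$

Thus $EI_1\le0$ in both cases.

Next, $\beta e^{-aS}\le a^2Se^{2a_-S}$ and $L(-2S)-L(-S)\le\frac32a^2S^2e^{2a_-S}$. For $x\ge0$ we also have $\ell(x)\le x^2e^x/2$ and $e^x-1\le xe^x$. By (2.7),

$$EI_2\le\frac{5\eta(3+5\eta)}2\cdot17a^2<\frac{a^2}3\le R_0 .$$

Hence $\Delta(y)<0$ by (2.9).

*Step 3: comparison with $Z$.* Here $y=\infty$ is allowed. Put $y_1=\min(y,1)$ and write $\delta^*=Z-\psi$. Then $Z\ge0$ and $0\le\psi\le2S\,\mathbf 1\{X<y,\ \eta S<y\}$. Since $Z-\psi\in[-\psi,Z]$, convexity gives $L(\delta^*)\le L(Z)+L(-\psi)$. Moreover,

$$P(X<y)\le y_1,\qquad S^2\mathbf 1\{\eta S<y\}\le y_1(S/\eta+S^2).$$

Using (2.7) once more,

$$EL(-\psi)\le2a^2y_1^2\,E\{(S/\eta+S^2)e^{2a_-S}\}\le C'a^2y_1^2$$

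for an absolute constant $C'$. On the other hand, $EL(Z)\ge P(X>1)L(y_1)\ge a^2y_1^2/7$. Averaging over $Y$ completes the proof. ∎

**Corollary 2.3.** *Under the assumptions of Theorem 2.1, with all $n_i\ge2$, the estimator $\delta^*$ is minimax up to a factor depending only on $\kappa$. This holds on every cell and on every $\Theta(V)$ with $V\ge h$. No component of $\delta^*$ is ever worse than the BAEE.*

### 2.3 A comparison of risks

Take the simple order, common values $n\ge2$ and $\sigma$, unit weights, and $V=m\sigma/n$. Then $D_m=(p/n)^2\min(k,m)$.

For unknown and possibly unequal scales, Bajpai, Patra and Kayal (2025) propose $\min(\delta_i^0,Z_i)$. Whenever the BAEE underestimates $\mu_i$, this estimator does so by at least as much. Its risk in each component is therefore at least $E[L(X-S);X<S]>0$, in the notation of the last proof. For fixed $n$ and $p$ we obtain the following comparison.

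| Estimator | Order of the maximum total risk | Never worse than the BAEE in any component |
|---|---|---|
| BAEE | $k$ | yes |
| $\min(\delta_i^0,Z_i)$ | $k$ | yes |
| Restricted MLE | $\min(k,m)$, optimal | no |
| $\delta^*$ | $\min(k,m)$, optimal | yes |

In contrast, a tree order contains an antichain of size $k-1$. By Theorem 2.1, no estimator can then reduce the maximum risk of the BAEE by more than a constant factor.

## 3. Estimation with arbitrary sample sizes and scales under power loss

Let the errors in (1.1) be nonnegative, with density $\varphi$. We assume that for some $0<\gamma\le\alpha$ and $c_0,c_1>0$,

$$P(\varepsilon>t)\le\exp\{-c_0\min(t^\alpha,t^\gamma)\},\qquad t\ge0,\tag{C1}$$

$$\int\sqrt{\varphi(x)\varphi(x-t)}\,dx\ge\exp(-c_1t^\alpha),\qquad0\le t\le1.\tag{C2}$$

Gamma and Weibull laws of shape $\alpha\in(0,2)$, including the exponential, satisfy both conditions. For (C1) take $\gamma=\min(\alpha,1)$. For (C2), the integral is positive and continuous in $t$, and

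$$\int\{\sqrt{\varphi(x)}-\sqrt{\varphi(x-t)}\}^2dx\le2P(\varepsilon\le2t)+t^2\int_t^\infty\{(\sqrt\varphi)'\}^2=O(t^\alpha).$$

Fix $q\ge1$ and put

$$\lambda_i=\frac{n_i}{\sigma_i^\alpha},\qquad\|x\|=\Big(\sum_i\lambda_i|x_i|^q\Big)^{1/q},\qquad\mathsf M(V)=\inf_\delta\sup_{\Theta(V)}E\|\delta-\mu\|^q .$$

We assume only that

$$V\ge\max_i\lambda_i^{-1/\alpha}.\tag{3.1}$$

That is, the range is at least the accuracy of each individual sample. Some such condition is needed for the optimality of $Z$, which does not use $V$. In this section $c$ and $C$ denote positive constants depending only on $q,\alpha,\gamma,c_0,c_1$.

Call a pair of isotonic vectors $f\le g$ *thin* if

$$\sum_{j\succeq i}\lambda_j(g_i-f_j)_+^\alpha\le1\ \text{ for all }i,\qquad\sum_{i\preceq j}\lambda_i(g_i-f_j)_+^\alpha\le1\ \text{ for all }j.\tag{3.2}$$

We call these the *upper* and *lower* sums. The role of $D_m$ is now played by the deterministic quantity

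$$G(V)=\max\{\|g-f\|^q:\ f,g\in\Theta(V),\ (f,g)\text{ thin}\}.$$

Both bounds below use the following trimming operation. For isotonic $f\le g$ and $B>0$, define

$$H_j(y)=\sum_{i\preceq j}\lambda_i(g_i-y)_+^\alpha,\qquad f_j^B=\min\{y\ge f_j:H_j(y)\le B\}.$$

We have $H_j(g_j)=0$, and $H_j\le H_{j'}$ when $j\preceq j'$. Hence $f^B$ is isotonic and $f\le f^B\le g$. The lower sums of $(f^B,g)$ are at most $B$, and $H_j(f^B_j)=B$ whenever $f_j^B>f_j$.

### 3.1 Risk of the estimator $Z$

Fix $\mu\in\Theta(V)$ and define $g_i$ by

$$\sum_{j\succeq i}\lambda_j(g_i-\mu_j)_+^\alpha=1.\tag{3.3}$$

Then $g$ is isotonic, and $r_i=g_i-\mu_i$ lies in $(0,V]$ by (3.1).

For $j\succeq i$ put $x_j=(g_i-\mu_j)_+/\sigma_j$. Then $\sum_{j\succeq i}n_jx_j^\alpha=1$, so each $x_j\le1$. For $s\ge1$, the inequality $\mu_j\ge\mu_i$ gives $\mu_i+sr_i-\mu_j\ge s(g_i-\mu_j)$. By (C1),

$$P(Z_i-\mu_i>sr_i)\le\prod_{j\succeq i}P(\varepsilon>sx_j)^{n_j}\le e^{-c_0s^\gamma}.$$

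Since $Z\ge\mu$, we conclude that $E\|Z-\mu\|^q\le C\|g-\mu\|^q$.

The pair $(\mu,g)$ may have large lower sums, so we trim it at level $A=2^q$. If $i\preceq j$ and $g_i>\mu_j^A$, then $\mu_j^A-\mu_j\le r_i$. Therefore

$$A(\mu_j^A-\mu_j)^q=H_j(\mu_j^A)(\mu_j^A-\mu_j)^q\le\sum_{i\preceq j}\lambda_i(g_i-\mu_j)_+^\alpha\,r_i^q .$$

Multiplying by $\lambda_j$, summing over $j$ and using (3.3) gives $A\|\mu^A-\mu\|^q\le\|g-\mu\|^q$. Thus $\|g-\mu\|\le2\|g-\mu^A\|$. After multiplication by $2^{-1-q/\alpha}$, the pair $(\mu^A,g)$ is thin and lies in $\Theta(V)$. Hence

$$\sup_{\Theta(V)}E\|Z-\mu\|^q\le C\,G(V).\tag{3.4}$$

### 3.2 The minimax risk

We now show that the part removed by trimming a thin pair cannot be estimated. Let $K$ be a positive integer, and let $(f,g)$ be a thin pair in $\Theta(KV)$. Put $B=2^{-\alpha}$ and $f'=f^B$. We claim that

$$\|f'-f\|^q\le CK\,\mathsf M(V).\tag{3.5}$$

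The prior is a random upper envelope. Random monotone functions of a similar kind appear in lower bounds for learning (Blum, Burch and Langford, 1998). Let $\zeta_1,\dots,\zeta_k$ be independent, with

$$P(\zeta_i\le y)=\exp\{-\lambda_i(g_i-y)_+^\alpha\}.$$

In particular $\zeta_i\le g_i$. Fix $s\in\{0,\dots,K-1\}$, let $\chi_s(x)=\min\{(x-sV)_+,V\}$, and set

$$\mu_j(\zeta)=\chi_s\Big(\max\{f_j,\ \max_{i\preceq j}\zeta_i\}\Big).$$

Then $\mu(\zeta)\in\Theta(V)$.

Fix an estimator $\delta$ and an index $j$ with $f_j'>f_j$. Write

$$\mathsf r(\zeta)=E_{\mu(\zeta)}|\delta_j-\mu_j(\zeta)|^q,\qquad\Delta_{js}=\chi_s(f_j')-\chi_s(f_j).$$

Let $\zeta'$ be an independent copy of $\zeta$, and let $\zeta^{(i)}$ be $\zeta$ with $\zeta_i$ replaced by $\zeta_i'$. Consider the events

$$E_0=\{\zeta_i\le f_j\text{ for all }i\preceq j\},\qquad F_i=\{\zeta_i'>f_j'\}\quad(i\preceq j).$$

Since $H_j(f_j)\le1$ and $H_j(f_j')=B<1$,

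$$P(E_0)\ge e^{-1},\qquad B/2\le\sum_{i\preceq j}P(F_i)\le1.\tag{3.6}$$

For $i\preceq j$, let $E_i$ be the set of vectors for which $i$ is the only index $\preceq j$ whose coordinate exceeds $f_j$. The sets $E_0$ and $E_i$, $i\preceq j$, are disjoint. The vector $\zeta^{(i)}$ has the same law as $\zeta$, and it belongs to $E_i$ on $E_0\cap F_i$. Together with $\sum P(F_i)\le1$ and independence, this yields

$$E\,\mathsf r(\zeta)\ge\sum_{i\preceq j}E\big[\{\mathsf r(\zeta)+\mathsf r(\zeta^{(i)})\}\mathbf 1_{E_0\cap F_i}\big].\tag{3.7}$$

On $E_0\cap F_i$, the $j$th coordinates of $\mu(\zeta)$ and $\mu(\zeta^{(i)})$ differ by at least $\Delta_{js}$. Their $u$th coordinates agree unless $u\succeq i$, and then they differ by at most $(g_i-f_u)_+$. By (3.2), this is at most $\sigma_u$. By (C2) and the upper sum at $i$, the Hellinger affinity of the two sample laws is at least $e^{-c_1}$.

Le Cam's inequality states that $\int\min(p_1,p_2)\ge\frac12(\int\sqrt{p_1p_2})^2$ for any two densities (Tsybakov, 2009, Chapter 2). So on $E_0\cap F_i$,

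$$\mathsf r(\zeta)+\mathsf r(\zeta^{(i)})\ge\tfrac12e^{-2c_1}(\Delta_{js}/2)^q .$$

By (3.6) and (3.7), $E\,\mathsf r(\zeta)\ge c\Delta_{js}^q$. The prior does not depend on $j$, and so

$$\mathsf M(V)\ge c\sum_j\lambda_j\Delta_{js}^q .$$

Finally, $f_j'-f_j\le\lambda_j^{-1/\alpha}\le V$. Hence at most two of the numbers $\Delta_{js}$, $0\le s<K$, are nonzero, and their sum is $f_j'-f_j$. Summing over $s$ proves (3.5).

The only property of the errors used in this argument is (C2), which is unchanged when $\varepsilon$ is replaced by $-\varepsilon$. We may therefore reverse the order, reflect the real line, and apply (3.5) to the thin pair $(f',g)$. This lowers $g$ to an isotonic $g'\ge f'$ with $\|g-g'\|^q\le CK\,\mathsf M(V)$, and makes the upper sums at most $B$. The lower sums remain at most $B$. Thus $(2f',2g')$ is a thin pair in $\Theta(2KV)$, and the triangle inequality gives

$$G(KV)^{1/q}\le\tfrac12G(2KV)^{1/q}+C\{K\,\mathsf M(V)\}^{1/q}.\tag{3.8}$$

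Iterating this inequality gives the main result of the section.

**Theorem 3.1.** *Assume (C1), (C2) and (3.1). For every partial order and all sample sizes and scales,*

$$c\,G(V)\le\mathsf M(V)\le\sup_{\Theta(V)}E\|Z-\mu\|^q\le C\,G(V)\qquad\text{if }q>1,$$

$$\frac{c\,G(V)}{\log(2k)}\le\mathsf M(V)\le\sup_{\Theta(V)}E\|Z-\mu\|\le C\,G(V)\qquad\text{if }q=1 .$$

*The constants depend only on $q,\alpha,\gamma,c_0,c_1$.*

**Proof.** The upper bounds are (3.4). Applying (3.8) with $K=1,2,\dots,2^{T-1}$ gives

$$G(V)^{1/q}\le2^{-T}G(2^TV)^{1/q}+C\,\mathsf M(V)^{1/q}\sum_{t=0}^{T-1}2^{-t(1-1/q)}.\tag{3.9}$$

Every thin pair has $g_i-f_i\le\lambda_i^{-1/\alpha}$, so $G(2^TV)\le\sum_i\lambda_i^{1-q/\alpha}$. For a fixed $i$, the pair

$$f_j=\lambda_i^{-1/\alpha}\mathbf 1\{j\succ i\},\qquad g_j=\lambda_i^{-1/\alpha}\mathbf 1\{j\succeq i\}$$

is thin and lies in $\Theta(V)$, so $G(V)\ge\lambda_i^{1-q/\alpha}$. Hence $G(2^TV)\le kG(V)$.

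Take $T=\lceil\log_2(2k)\rceil$. The first term on the right of (3.9) is then at most half the left side. The sum in (3.9) is bounded in terms of $q$ when $q>1$, and equals $T$ when $q=1$. ∎

As an application we obtain the rates for product orders. No logarithmic factor appears, even at the critical exponent $q=1+\alpha/d$.

**Corollary 3.2.** *Let $P=\{0,\dots,N-1\}^d$ with the coordinatewise order, and let $n_i=\sigma_i=1$. Assume (C1), (C2), $q>1$ and $1\le V\le N$. Then the minimax risk and the maximum risk of $Z$ are both of order*

$$N^d(V/N)^{\min\{1,\ qd/(d+\alpha)\}},$$

*with constants that also depend on $d$.*

**Proof.** It suffices to evaluate $G(V)$. Let $(f,g)$ be thin and put $r=g-f$, so that $r_j\le1$. Partition $P$ into at most $dN^{d-1}$ diagonals with direction $(1,\dots,1)$.

Fix a diagonal and a level $y$. Let $\mathcal J$ be the set of its points $j$ for which $r_j>0$ and $y$ lies in the middle third of $[f_j,g_j]$. If $\mathcal J$ is nonempty, let $i$ and $i'$ be its least and greatest members. For $j\in\mathcal J$,

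$$r_j/3\le y-f_j\le y-f_i\le2r_i/3 .$$

The box between $i$ and $i'$ has at least $|\mathcal J|^d$ points $u$, each with $g_i-f_u\ge r_i/3$. So (3.2) gives $|\mathcal J|^d(r_i/3)^\alpha\le1$, and hence $\sum_{j\in\mathcal J}r_j^{\alpha/d}\le6^{\alpha/d}$. Integrating over $y\in[0,V]$ and summing over the diagonals,

$$\sum_jr_j^{1+\alpha/d}\le3\cdot6^{\alpha/d}\,dN^{d-1}V .$$

The upper bound follows from $r_j\le1$ if $q\ge1+\alpha/d$, and from Hölder's inequality otherwise.

For the lower bound we use two pairs. First take $s=\lfloor(N/V)^{\alpha/(\alpha+d)}\rfloor$ and $v=sV/((d+1)N)$, and put

$$f_i=v\sum_{t=1}^d\lfloor i_t/s\rfloor,\qquad g_i=f_i+v .$$

If $i\preceq j$ and $f_j<g_i$, then $i$ and $j$ lie in the same cube of side $s$. Since $s^dv^\alpha\le1$, this is a thin pair in $\Theta(V)$. Thus $G(V)\ge N^dv^q$, and $v$ has order $(V/N)^{d/(d+\alpha)}$.

Second, let $Q$ be the union of the $\lfloor V\rfloor$ largest of the antichains $\{i:\sum_ti_t=\text{constant}\}$. Let $g_i$ be the largest size of a chain in $\{j\in Q:j\preceq i\}$, and put $f=g-\mathbf 1_Q$. Then $f_j\ge g_i$ whenever $j\succ i$, so the pair is thin. Hence $G(V)\ge|Q|\ge\lfloor V\rfloor N^{d-1}/d$. ∎

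### 3.3 The case of absolute error loss

The logarithm in Theorem 3.1 cannot be removed. Our example is an order built in layers from an expander graph, a device used by Fox (2006) for another purpose.

**Theorem 3.3.** *Take exponential errors, $q=1$ and $n_i=\sigma_i=V=1$. For arbitrarily large $k$ there is a partial order for which*

$$\sup_{\Theta(1)}E\|Z-\mu\|\ge c\,\mathsf M(1)\log k .$$

**Proof.** There are a constant $c_*>0$ and 3-regular graphs $\Gamma$ with arbitrarily many vertices $v$, such that every set $A$ of at most $v/2$ vertices has at least $c_*|A|$ boundary edges (Hoory, Linial and Wigderson, 2006). Apply this to the level sets of a function $\phi$ on either side of a median. Replacing the median by the mean $\bar\phi$ costs a factor of at most two, so

$$\sum_x|\phi(x)-\bar\phi|\le\frac2{c_*}\sum_{\text{edges }xx'}|\phi(x)-\phi(x')|.\tag{3.10}$$

Put $N=\lfloor\sqrt v\rfloor$ and $P=\{1,\dots,N\}\times\Gamma$. Declare $(t,x)\preceq(t',x')$ if the graph distance from $x$ to $x'$ is at most $t'-t$.

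Let $\mu\in\Theta(1)$, and set $\mu_{0,x}=0$ and $\mu_{N+1,x}=1$. For an edge $xx'$, both $\mu_{t,x}$ and $\mu_{t,x'}$ lie in $[\mu_{t-1,x},\mu_{t+1,x}]$. Hence $\sum_t|\mu_{t,x}-\mu_{t,x'}|\le2$. Estimate every location in layer $t$ by the average observation in that layer minus one. By (3.10), the risk is at most $6v/c_*+N\sqrt v$. Therefore $\mathsf M(1)\le Cv$.

Now take $\mu_{t,x}=t/N$, and let $s$ be the largest integer with $s^24^s\le N$. For each $i\in P$, at most $s4^s$ indices $j\succeq i$ satisfy $\mu_j<\mu_i+s/N$. Consequently

$$P(Z_i-\mu_i>s/N)\ge\exp(-s^24^s/N)\ge e^{-1}.$$

The risk of $Z$ is thus at least $vs/e$, and $s$ has order $\log k$. ∎

## 4. Application to life testing sampling schemes

Suppose the populations are exponential and $m_i\ge2$ values are observed from population $i$. In each scheme below, the sufficient statistic consists of two independent variables: $X_i$, for which $(X_i-\mu_i)/h_i$ is standard exponential, and $T_i$, for which $T_i/\sigma_i$ is gamma with shape $m_i-1$ (see Bajpai, Patra and Kayal, 2025, Section 4).

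(i) *Type-II censoring.* Here $X_i$ is the first failure time, $T_i$ is the total time on test after that failure, and $h_i=\sigma_i/n_i$.

(ii) *Progressive Type-II censoring.* The same description applies, with each withdrawn unit counted until its withdrawal.

(iii) *Record values.* Here $X_i$ is the first upper record, $T_i$ is the last record minus the first, and we set $n_i=1$.

For known scales, $(X_1,\dots,X_k)$ is sufficient and has the same law as in (1.1). So Theorems 2.1 and 3.1 hold unchanged, under their stated conditions. The proof of Theorem 2.2 uses no relation between $a$ and the gamma shape. It therefore applies once the exponent $-1/n_i$ in (2.5) is replaced by $-1/m_i$.

## 5. Conclusions

We have determined, up to constants, how much an arbitrary order restriction can reduce the risk of estimating exponential locations over a bounded range that is not too short. Under Linex loss, with $|p|\le n_i/2$ and comparable $\sigma_i/n_i$, the answer is a weighted Greene–Kleitman number. For $n_i\ge2$ it is attained without knowing the scales and without losing to the BAEE in any component.

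Under precision-weighted power losses, no comparability is needed, and conditions (C1), (C2) and (3.1) suffice. For exponential errors and $q\ge1$, the restricted MLE is minimax up to a constant uniformly over all partial orders exactly when $q>1$. The sharp constants, and the exact minimax order on a general partial order when $q=1$, are not determined here.
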